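# Separating finite from infinite eigenvalues of noisy regular pencils by a random bordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long Jordan blocks at infinity can hide the finite eigenvalues of a pencil, even when the data errors are exponentially small. We show that these eigenvalues can be recovered from one randomly bordered pencil. Consider a normalized regular complex $n\times n$ pencil at distance $\mu$ from the pencils that are singular or have fewer finite eigenvalues. Suppose that it is known up to an error $\varepsilon$ with $n^{9/4}\sqrt\varepsilon\log(2n/\varepsilon)$ at most a small constant times $\mu$. Then, in exact arithmetic and with probability at least $0.9$, our method finds the number of finite eigenvalues and returns the finite spectrum of a nearby pencil. There is no restriction on the Jordan structure. The method rests on a local-to-global theorem: if the values of a polynomial can be attained as determinants by perturbations of size $\varepsilon$, separately at each point, then the polynomial is the determinant of one pencil at distance $O(n^{9/4}\sqrt\varepsilon\log(2n/\varepsilon))$. We also obtain randomized polynomial-time tests, with the same square root gap, for the distance from a matrix to the nilpotent matrices and to the matrices with an eigenvalue of given multiplicity.

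## 1. Introduction

Let $A-\lambda B$ be a regular complex $n\times n$ pencil that is known only up to an error $\varepsilon$. We want to find the number
$$m=\deg\det(A-\lambda B)$$
of its finite eigenvalues, and to compute them. Almost every perturbation raises $m$ to $n$, so the problem is ill-posed. It still has a definite answer if $2\varepsilon$ is smaller than the distance $\mu$ to the pencils whose determinant has lower degree. In that case $m$ is the smallest degree compatible with the data.

The difficulty is to find this answer. A Jordan block of size $k$ at infinity typically breaks up into eigenvalues of modulus about $\varepsilon^{-1/k}$, which is close to one for large $k$. A finite eigenvalue may even disappear from the spectrum of the data while $\varepsilon$ is exponentially smaller than $\mu$; see Example 3.1.

The classical approach deflates the infinite eigenvalues by a staircase algorithm [5, 15]. This takes at least one rank decision for each step of the longest Jordan chain, and it can miss a nearby structure [6]. Hochstenbach, Mehl, and Plestenjak [7] avoid such sequences of decisions. They make a singular pencil regular by a random rank-completing perturbation and then sort the eigenvalues of the result. Variants based on projection and bordering appear in [8], and the condition numbers of simple eigenvalues are analyzed in [10]. In [7], finite and infinite eigenvalues are distinguished by their condition numbers. The authors report that this last step can fail, and they suggest higher precision [7, Sec. 7]. For a recent perturbation approach to detecting index two, see [2].

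Another line of work studies the distance to the matrices or pencils with prescribed eigenvalues. Malyshev [11] found a singular value formula for a double eigenvalue. Extensions to higher multiplicities and to lists of eigenvalues are given, under qualification assumptions, in [9, 12]. They lead to nonconvex optimization problems whose dimension grows with the number of prescribed eigenvalues; see [13] for a survey. We know of no earlier polynomial-time estimate of these distances with a guarantee whose exponent is independent of the multiplicity.

For a pencil of norm at most one, put
$$\delta(\varepsilon)=C_2\,(n+1)^{9/4}\sqrt\varepsilon\,\log\frac{n+1}{\varepsilon},\qquad 0<\varepsilon\le1, \tag{1.1}$$
where $C_2$ is the absolute constant of Theorem 4.4. We prove the following results.

1. Suppose that at each point of the Riemann sphere some perturbation of size $\varepsilon$ makes the determinant equal to the value of a given polynomial $p$. Then one perturbation of size $5\delta(\varepsilon)$ makes the determinant equal to $p$ everywhere (Theorem 4.5). No exponent larger than $1/2$ is valid for all $n$ (Example 6.2).
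2. If $\varepsilon+\delta(\varepsilon)<\min(1,\mu)$, then Algorithm 1 finds $m$ with probability at least $0.9$. It returns the finite eigenvalues of a pencil within $\delta(\varepsilon)$ of the data (Theorem 5.1). For a simple eigenvalue that stays isolated under degree-preserving perturbations, the forward error is linear in $\varepsilon$ up to logarithms (Theorem 5.2).
3. If $\delta(\varepsilon)\le1/4$, a randomized polynomial-time test distinguishes matrices within $\varepsilon$ of having prescribed eigenvalues from those farther away than $8\delta(\varepsilon)$. This includes nilpotency, and it extends to an eigenvalue of given multiplicity at an unknown location (Corollary 7.2).

The construction starts from the rank-completing idea of [7], in the bordered form of [8], but applies it to a pencil that is already regular. We add one random row and one random column. The random eigenvalues that this creates serve as interpolation nodes for the determinant. The key observation is that the residues at these nodes control the size of the perturbation needed to change the determinant. The search for a nearby pencil with many infinite eigenvalues thereby becomes a linear least squares problem.

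All algorithmic statements concern exact arithmetic on inexact data. We determine algebraic multiplicities, not the sizes of individual Jordan blocks. The nearby pencil is proved to exist but is not computed, and the constants have not been optimized.

Section 2 collects preliminaries, and Section 3 describes the problems that motivate the work. The theory is developed in Section 4 and the method in Section 5. Section 6 contains two examples, Section 7 treats the standard eigenvalue problem, and Section 8 concludes.

## 2. Preliminaries

We write pencils in homogeneous form, $P(z)=z_1A+z_2B$, so that $A-\lambda B=P(1,-\lambda)$. Points of the Riemann sphere are represented by unit vectors $z\in\mathbb C^2$. We use the Euclidean norm for vectors, the spectral norm for matrices, and
$$\|P\|=\max_{\|z\|=1}\|P(z)\|$$
for pencils. The letter $C$ denotes absolute constants that may change from line to line. Throughout, $N=n+1$.

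A *form* is a homogeneous polynomial $p(z)$ of degree $n$, possibly zero. We identify it with the polynomial $p(1,-\lambda)$. Let $\mathcal S_j$ be the space of forms of degree at most $j$ in $\lambda$, with $\mathcal S_{-1}=\{0\}$. For an $n\times n$ pencil $P$, define the *global* and the *pointwise distance*
$$
\begin{aligned}
d(P,p)&=\min\{\|E\|:\ E\text{ a pencil},\ \det(P+E)=p\},\\
s(P,p)&=\sup_{\|z\|=1}\ \min\{\|E_z\|:\ E_z\text{ a matrix},\ \det(P(z)+E_z)=p(z)\}.
\end{aligned}
$$
Clearly $s(P,p)\le d(P,p)$. For $p=0$ this is the familiar singular value lower bound for the distance to singularity [4]. Our interest is in nonzero $p$, that is, in prescribed spectra.

Put $[z,\alpha]=z_1\alpha_2-z_2\alpha_1$. For unit vectors, $|[z,\alpha]|$ is the chordal distance. We normalize the area of the sphere to one, so that a disc of chordal radius $x\le1$ has area $x^2$.

Let $Q$ be a regular $N\times N$ pencil with distinct eigenvalues, represented by unit vectors $\alpha_1,\dots,\alpha_N$. There are bases $x_i$ and $y_i$ of right and left eigenvectors with $\|x_i\|=1$ and
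$$y_i^TQ(z)x_j=\begin{cases}[z,\alpha_i],&i=j,\\0,&i\ne j,\end{cases}\qquad Q(z)^{-1}=\sum_{i=1}^N\frac{x_iy_i^T}{[z,\alpha_i]}. \tag{2.1}$$
Every form $g$ has a unique partial fraction expansion
$$\frac{g(z)}{\det Q(z)}=\sum_{i=1}^N\frac{\tau_i(g)}{[z,\alpha_i]}. \tag{2.2}$$
We call $\|g\|_Q=\|\tau(g)\|$ the *residue norm* of $g$.

**Lemma 2.1.** *As $x\downarrow0$,*
$$x^{-2}\operatorname{area}\{|\det Q|\le x|g|\}\to\|g\|_Q^2,\qquad x^{-2}\operatorname{area}\{\sigma_{\min}(Q)\le x\}\to\sum_i\|y_i\|^2 .$$

*Proof.* Near $\alpha_i$ we have $|g/\det Q|=|\tau_i|/|[z,\alpha_i]|+O(1)$ and $\|Q^{-1}\|=\|y_i\|/|[z,\alpha_i]|+O(1)$. Both functions are bounded away from the eigenvalues. It remains to add the areas of the resulting discs. ∎

The use of such limits together with Fatou's lemma is taken from Banks, Kulkarni, Mukherjee, and Srivastava [1].

All Gaussian variables below are complex, centered, and circularly symmetric. A *standard* Gaussian matrix has independent entries of variance one. If $\zeta$ is Gaussian with variance $\nu$, then for $x>0$ and any $\zeta_0\in\mathbb C$,
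$$\Pr(|\zeta_0+\zeta|\le x)\le \frac{x^2}{\nu},\qquad \mathbb E\,\frac1{x+|\zeta|^2}\le\frac1\nu\log\Big(1+\frac\nu x\Big). \tag{2.3}$$
The second bound is the standard inequality $e^y\int_y^\infty u^{-1}e^{-u}\,du\le\log(1+1/y)$. If $M$ is a fixed $k\times k$ matrix and $G$ is standard Gaussian, then
$$\Pr\big(\sigma_{\min}(M+\sigma G)\le x\big)\le k^2x^2/\sigma^2. \tag{2.4}$$
Indeed, on this event some row lies within $\sqrt k\,x$ of the span of the other rows, and (2.3) applies to each row.

**Lemma 2.2.** *Let $R_0,R_2\in\mathbb C^{n\times N}$ satisfy $\|R_0-R_2\|_F\le\sigma/N$, and let $R=R_0+\sigma G$ with $G$ standard Gaussian. Then*
$$\mathbb E\,\det(RR^*)^{-1}\le e^2\det(R_2R_2^*)^{-1}.$$

*Proof.* Put $\sigma_2^2=\sigma^2(1+N^{-2})$. The density of $R$ divided by the density of $R_2+\sigma_2G$ is at most
$$(1+N^{-2})^{nN}\exp\frac{\|R_0-R_2\|_F^2}{\sigma_2^2-\sigma^2}\le e^2 .$$
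Now fix $n-1$ independent rows of $R$. As a function of the remaining row $v$, the quantity $\det(RR^*)^{-1}$ is a constant times $\|\Pi v\|^{-2}$, where $\Pi$ is an orthogonal projector of rank two. The function $\|\cdot\|^{-2}$ is superharmonic on $\mathbb C^2=\mathbb R^4$, so its Gaussian average is at most its value at the center. If the fixed rows are dependent, both are infinite. Applying this to the rows of $R_2+\sigma_2G$ one at a time proves the claim. ∎

## 3. Motivation and applications

### 3.1. Infinite eigenvalues

For a differential-algebraic equation with a regular pencil, $m$ is the number of initial values that can be chosen freely. Nontrivial Jordan blocks at infinity also arise from determinantal representations of polynomial systems [7, Sec. 7]. The following example shows that no rule for selecting among the eigenvalues of the data can solve our problem.

**Example 3.1.** Let $J_k$ be the upper triangular nilpotent Jordan block of size $k\ge5$. Put $n=k+1$ and
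$$M=J_k\oplus[\tfrac12],\qquad P_0=\tfrac12(I-\lambda M).$$
The only finite eigenvalue is $2$. A pencil within distance $x\le1/4$ of $P_0$ is equivalent to $I-\lambda M'$ with $\|M'-M\|\le8x$. Hence
$$|\operatorname{tr}M'-\tfrac12|\le 8nx. \tag{3.1}$$
The finite eigenvalue is lost only if $M'$ is nilpotent, so $\mu\ge1/(16n)$.

Now insert $\eta=(4/5)^k$ in the positions $(k,n)$ and $(n,1)$ of $M$. The characteristic polynomial becomes $x^k(x-\frac12)-\eta^2$. It has no root with $|x|\le5/8$, because $\frac98(\frac58)^k<\eta^2$. Thus all eigenvalues of the perturbed pencil have modulus less than $8/5$. An exponentially small error has removed both $2$ and $\infty$ from the spectrum.

### 3.2. Multiple eigenvalues

The same difficulty occurs at any finite point. Deciding whether a matrix is close to one with an eigenvalue of high multiplicity is the first step in computing a numerical Jordan form. The extreme case is the distance to the nilpotent matrices.

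### 3.3. The backward error of a spectrum

A computed eigenvalue $\lambda_j$ of a matrix $A$ has backward error $\sigma_{\min}(A-\lambda_jI)$. These numbers do not control the backward error of the whole list. For the matrix $M$ of Example 3.1, each entry of the list $0,\dots,0$ is an exact eigenvalue. Yet the trace shows that no matrix closer than $1/(2n)$ has this spectrum. Corollary 7.1 gives a pointwise quantity that does control the joint error.

## 4. Bordered pencils and prescribed determinants

Let $Q$ be as in (2.1), and let $P_1$ be its leading $n\times n$ block. With $e_N$ the last unit vector, we have $\det P_1=e_N^T\operatorname{adj}(Q)e_N$. We will change this determinant by moving the two copies of $e_N$.

For $w=(b,c)\in\mathbb C^N\times\mathbb C^N$, put
$$\beta_i(w)=y_i^Tb,\qquad\gamma_i(w)=c^Tx_i,\qquad r_i(w)=\beta_i(w)\gamma_i(w).$$
By (2.1) and (2.2),
$$\tau\big(c^T\operatorname{adj}(Q)\,b\big)=r(w). \tag{4.1}$$
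We therefore have to solve a system of bilinear equations. Its Jacobian may be singular, and the eigenvector bases may be very ill-conditioned. The next lemma shows that the conditioning of the eigenvectors enters only through a logarithm.

Let $K\ge\max(1,\|Q\|)$, let $\kappa\ge\max(1,\|y_1\|,\dots,\|y_N\|)$, and put $C_0=256e^6$.

**Lemma 4.1.** *Let $t>0$, $\ell\ge\max\{3,\log(3\kappa N/t)\}$, and*
$$\rho=\big(C_0K\sqrt N\,\ell\,t\big)^{1/2}\le\tfrac12 . \tag{4.2}$$
*If $\|w_0\|\le2$ and $\|r(w_0)-\hat r\|\le t$, then there is a vector $w$ with*
$$\|w-w_0\|\le2\rho,\qquad\|r(w)-\hat r\|\le t/2 .$$

*Proof.* We minimize the residual with a quadratic penalty, as in smooth variational principles [3]. An additional term forces the Jacobian to be well conditioned at the minimizer. Put $a=1/\ell$ and $\theta=1/(128N)$, and consider
$$\Psi(w)=\frac{\|r(w)-\hat r\|^2}{t^2}+\frac{\|w-w_0\|^2}{\rho^2}-\theta\sum_{i=1}^N|\beta_i(w)|^{2a}$$
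on the ball $\|w-w_0\|\le2\rho$. On this ball, $|\gamma_i|\le3$ and $|\beta_i|\le3\kappa\le e^\ell$. Hence
$$\theta\sum_i|\beta_i|^{2a}\le\theta Ne^2\le\tfrac1{16}. \tag{4.3}$$
It follows that $\Psi>1\ge\Psi(w_0)$ on the boundary, so the minimum is attained at an interior point $w$. We write $\beta_i,\gamma_i,r$ for the values at this point, and $J$ for the complex Jacobian of $r$ there.

*Step 1: optimality conditions.* Choose a unit vector $z$ with $[z,\alpha_i]=1$, and put $h^{(i)}=(Q(z)x_i,0)$. By (2.1),
$$\beta_i(h^{(i)})=1,\qquad\beta_j(h^{(i)})=0\ \ (j\ne i),\qquad\|h^{(i)}\|\le K,\qquad\|Jh^{(i)}\|=|\gamma_i|\le3 .$$
If $\beta_i=0$, then $\Psi(w+\zeta h^{(i)})=\Psi(w)-\theta|\zeta|^{2a}+O(|\zeta|)$. This contradicts minimality, since $2a<1$. Thus all $\beta_i$ are nonzero, and $\Psi$ is smooth near $w$.

For any $h$, the function $\zeta\mapsto\Psi(w+\zeta h)$ has a local minimum at $\zeta=0$. Its derivative $\partial_\zeta$ vanishes there, and its derivative $\partial_\zeta\partial_{\bar\zeta}$ is nonnegative. Since $r$ is holomorphic, these conditions read
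$$\frac{(r-\hat r)^*Jh}{t^2}+\frac{(w-w_0)^*h}{\rho^2}=\theta a\sum_i|\beta_i|^{2a}\frac{\beta_i(h)}{\beta_i}, \tag{4.4}$$
$$\theta a^2\sum_i|\beta_i|^{2a}\Big|\frac{\beta_i(h)}{\beta_i}\Big|^2\le\frac{\|Jh\|^2}{t^2}+\frac{\|h\|^2}{\rho^2}. \tag{4.5}$$

*Step 2: the weights $|\beta_i|^{2a}$ are bounded below.* From (4.2) we get $Kt\le\rho^2\le1$, and therefore $t\le1$ and $K/\rho\le1/t$. Inserting $h^{(i)}$ in (4.5) gives
$$\theta a^2|\beta_i|^{2a-2}\le10/t^2.$$
If $|\beta_i|<1$, this implies $|\beta_i|^{-1}\le1280N\ell^2/t^2\le e^{6\ell}$. In all cases,
$$|\beta_i|^{2a}\ge e^{-12}. \tag{4.6}$$

*Step 3: the Jacobian has a bounded right inverse.* For $\xi\in\mathbb C^N$ we have $J^T\xi=(g_b,g_c)$, where
$$g_b=\sum_i\xi_i\gamma_iy_i,\qquad g_c=\sum_i\xi_i\beta_ix_i .$$
For a unit vector $z$, take the direction
$$h=\big(Q(z)g_c,\,-Q(z)^Tg_b\big).$$
Then $\|h\|\le K\|J^T\xi\|$, and (2.1) gives
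$$\beta_i(h)=[z,\alpha_i]\,\xi_i\beta_i,\qquad\gamma_i(h)=-[z,\alpha_i]\,\xi_i\gamma_i .$$
Consequently $(Jh)_i=\beta_i(h)\gamma_i+\beta_i\gamma_i(h)=0$ for every $i$. By (4.5) and (4.6),
$$\theta a^2e^{-12}\sum_i|[z,\alpha_i]|^2|\xi_i|^2\le K^2\|J^T\xi\|^2/\rho^2 .$$
Add these inequalities for $z=(1,0)$ and $z=(0,1)$. The two values of $|[z,\alpha_i]|^2$ sum to one, so
$$\|J^T\xi\|\ge\frac{\rho}{16e^6K\sqrt N\,\ell}\,\|\xi\|=\frac{16t}{\rho}\,\|\xi\| . \tag{4.7}$$

*Step 4: the residual is halved.* Put $\eta=\|r-\hat r\|/t$. By (4.7), there is a vector $h$ with $Jh=r-\hat r$ and $\|h\|/\rho\le\eta/16$. The Cauchy–Schwarz inequality, (4.3), and (4.5) bound the modulus of the right-hand side of (4.4) by $\frac14(\eta+\|h\|/\rho)$. Therefore
$$\eta^2\le\frac{2\|h\|}{\rho}+\frac14\Big(\eta+\frac{\|h\|}\rho\Big)\le\frac{25}{64}\,\eta ,$$
and $\eta\le1/2$. ∎

**Proposition 4.2.** *Let $t,\ell,\rho$ be as in Lemma 4.1, with $\rho\le1/20$. Then every form $p$ with $\|p-\det P_1\|_Q\le t$ satisfies*
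$$d(P_1,p)\le160K\rho .$$

*Proof.* Put $\hat r=\tau(p)$ and $w_0=(e_N,e_N)$. By (4.1), $\|r(w_0)-\hat r\|\le t$. Apply Lemma 4.1 repeatedly, with $2^{-j}t$ and $\ell+j$ in step $j=0,1,\dots$. The total displacement is at most
$$2\rho\sum_{j\ge0}\sqrt{(1+j/3)\,2^{-j}}\le10\rho\le\tfrac12 .$$
Hence all iterates have norm at most $2$, as the lemma requires. They converge to a pair $(b,c)$ within $10\rho$ of $(e_N,e_N)$ that satisfies $r(b,c)=\hat r$. By (4.1), $c^T\operatorname{adj}(Q)\,b=p$.

Write $b=(b',b_N)$ and $c=(c',c_N)$. Let $H_b$ and $H_c$ be the identity matrix with its last column replaced by $b$ and by $c$, respectively. Then
$$\operatorname{adj}\big(H_b^{-1}QH_c^{-T}\big)=\frac{H_c^T\operatorname{adj}(Q)H_b}{b_Nc_N}.$$
Comparing the last diagonal entries shows that the pencil
$$P_2=\operatorname{diag}(b_Nc_N,1,\dots,1)\,\big[\,I\ \ {-b'/b_N}\,\big]\;Q\;\big[\,I\ \ {-c'/c_N}\,\big]^T$$
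has determinant $p$. The vectors $b'/b_N$ and $c'/c_N$ have norm at most $20\rho\le1$, and $|b_Nc_N-1|\le25\rho$. Thus $\|P_2-P_1\|\le60K\rho+100K\rho$. ∎

Proposition 4.2 says that a small residue norm is sufficient for a small perturbation to exist. We now show that, for a random border, it is also necessary.

Let $P$ be an $n\times n$ pencil with $\|P\|\le1$, and let $0<\varepsilon\le1/(2N^2)$. Put $L=\log(N/\varepsilon)$ and $\sigma=2N^{3/2}\varepsilon$, so that $\sigma^2\le1/N$. Define
$$Q(z)=\begin{bmatrix}P(z)&u(z)\\ v(z)^T&u_0(z)\end{bmatrix}+\sigma G(z). \tag{4.8}$$
Here $u,v,u_0,G$ are linear in $z$, and all their coefficients are independent Gaussian variables. The variance is $1/N$ for the border $u,v,u_0$, and one for $G$. At each fixed unit vector $z$, the entries are again independent Gaussians with these variances.

Almost surely, $Q$ is regular with distinct eigenvalues. As before, $P_1$ is its leading block, and we put $q=\det P_1$.

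**Proposition 4.3.** *There are absolute constants $K\ge1$ and $C_1\ge1$ with the following property. For each fixed form $p_0$ with $s(P,p_0)\le\varepsilon$, the bounds*
$$\|Q\|\le K,\qquad\|G\|\le K\sqrt N,\qquad\max_i\|y_i\|\le\frac{10}\varepsilon,\qquad\|p_0-q\|_Q\le C_1N^4\varepsilon\sqrt L$$
*hold together with probability at least $0.9$.*

*Proof.* A standard Gaussian $N\times N$ matrix has expected norm at most $C\sqrt N$. By Markov's inequality, we can choose $K$ so that the first two bounds hold together with probability at least $0.95$. Call this event $\mathcal E$.

Lemma 2.1, Fatou's lemma, and (2.4) give
$$\mathbb E\sum_i\|y_i\|^2\le N^2/\sigma^2\le\varepsilon^{-2}.$$
The third bound therefore fails with probability at most $0.01$.

For the last bound, fix a unit vector $z$ and put $M_1=P_1(z)$. By assumption there is a nonrandom matrix $M_0$ with $\|M_0-P(z)\|\le\varepsilon$ and $\det M_0=p_0(z)$. Let $M_2$ be obtained from $M_0$ by adding $\varepsilon$ to every singular value. Then
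$$\|M_2-P(z)\|_F\le2\sqrt n\,\varepsilon\le\sigma/N,\qquad\sigma_{\min}(M_2)\ge\varepsilon,\qquad\|\operatorname{adj}M_2\|\ge\|\operatorname{adj}M_0\| .$$

On $\mathcal E$ we have $\|M_0-M_1\|\le\varepsilon':=3KN^2\varepsilon$. We claim that, on $\mathcal E$,
$$|p_0(z)-q(z)|\le W:=2N\varepsilon'\big(\|\operatorname{adj}M_1\|+\|\operatorname{adj}M_2\|\big). \tag{4.9}$$
Recall that $|\det M|=\sigma_{\min}(M)\,\|\operatorname{adj}M\|$. If $\sigma_{\min}(M_1)\ge n\varepsilon'$, then
$$\Big|\frac{\det M_0}{\det M_1}-1\Big|\le\Big(1+\frac{\varepsilon'}{\sigma_{\min}(M_1)}\Big)^n-1\le\frac{2n\varepsilon'}{\sigma_{\min}(M_1)},$$
which gives (4.9). Otherwise both $M_0$ and $M_1$ have smallest singular value at most $N\varepsilon'$. Then (4.9) follows by bounding the two determinants separately.

Let $R=[M_1\ \ \tilde u]$ consist of the first $n$ rows of $Q(z)$. The number $W$ depends only on $R$. Given $R$, the determinant of $Q(z)$ is Gaussian with variance at least $\det(RR^*)/N$. By (2.3),
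$$\Pr\big(|\det Q(z)|\le xW\big)\le Nx^2\,\mathbb E\,\frac{W^2}{\det(RR^*)}. \tag{4.10}$$

To estimate this expectation, let $M$ be a square matrix and let $f$ be a unit left singular vector for $\sigma_{\min}(M)$. The Cauchy–Binet formula and Cramer's rule give
$$\det\big([M\ \ u][M\ \ u]^*\big)=|\det M|^2+\|\operatorname{adj}(M)u\|^2\ge\|\operatorname{adj}M\|^2\big(\sigma_{\min}(M)^2+|f^*u|^2\big). \tag{4.11}$$
The column $\tilde u$ is independent of $M_1$, and its entries have a common variance between $1/N$ and $1$. Hence (4.11), (2.3), and (2.4) yield
$$\mathbb E\,\frac{\|\operatorname{adj}M_1\|^2}{\det(RR^*)}\le N\,\mathbb E\log\big(1+\sigma_{\min}(M_1)^{-2}\big)\le N\big(1+\log(1+n^2/\sigma^2)\big)\le CNL .$$
For the other term, condition on $u(z)$ and apply Lemma 2.2 with $R_0=[P(z)\ \ u(z)]$ and $R_2=[M_2\ \ u(z)]$. Using (4.11) for $M_2$ and then (2.3), we obtain
$$\mathbb E\,\frac{\|\operatorname{adj}M_2\|^2}{\det(RR^*)}\le e^2\,\mathbb E\,\frac1{\varepsilon^2+|f^*u(z)|^2}\le CNL .$$

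Thus the right-hand side of (4.10) is at most $CN^8\varepsilon^2L\,x^2$, uniformly in $z$. Integrate over the sphere and let $x\downarrow0$. By (4.9), Lemma 2.1, and Fatou's lemma,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\|p_0-q\|_Q^2\big]\le CN^8\varepsilon^2L .$$
For $C_1$ large enough, the probability that $\mathcal E$ holds and the last bound fails is at most $0.04$. ∎

The two propositions combine into the following description of the determinants of nearby pencils.

**Theorem 4.4.** *There is an absolute constant $C_2$ in (1.1) for which the following holds. Let $\|P\|\le1$, $0<\varepsilon\le1$, and $\delta=\delta(\varepsilon)\le1$. Let $Q$ be given by (4.8), and put*
$$t=C_1N^4\varepsilon\sqrt L. \tag{4.12}$$
*Fix a form $p_0$ with $s(P,p_0)\le\varepsilon$. Then, with probability at least $0.9$, both of the following statements hold:*

1. *$\|p_0-q\|_Q\le t$.*
2. *For every form $p$ and every $T\in[1,\delta^{-2}]$, the inequality $\|p-q\|_Q\le Tt$ implies $d(P,p)\le\sqrt T\,\delta$.*

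*Proof.* For large $C_2$, the condition $\delta\le1$ implies $\varepsilon\le1/(2N^2)$. We also take $C_2$ large enough that $\varepsilon\le\delta/2$. Suppose that the bounds of Proposition 4.3 hold. Then 1) holds.

For 2), use Proposition 4.2 with $Tt$ in place of $t$, with $\kappa=10/\varepsilon$, and with $\ell$ a sufficiently large absolute multiple of $L$. The resulting radius satisfies
$$\rho\le C\sqrt T\,N^{9/4}\sqrt\varepsilon\,L^{3/4}\le (C/C_2)\sqrt T\,\delta .$$
Since $\sqrt T\delta\le1$, this is at most $1/20$ for large $C_2$. Finally,
$$d(P,p)\le\sigma\|G\|+160K\rho\le2KN^2\varepsilon+160K\rho\le\sqrt T\,\delta ,$$
again for large $C_2$. ∎

The local-to-global theorem is a deterministic consequence.

**Theorem 4.5.** *Let $P$ be a complex $n\times n$ pencil with $\|P\|\le1$, let $p$ be a form, and let $0<\varepsilon\le1$. If $s(P,p)\le\varepsilon$, then $d(P,p)\le5\delta(\varepsilon)$.*

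*Proof.* If $\delta(\varepsilon)\le1$, apply Theorem 4.4 with $p_0=p$ and $T=1$. Some realization of $Q$ satisfies both statements, so $d(P,p)\le\delta(\varepsilon)$.

Otherwise it suffices to show that $d(P,p)\le5$. Write $p=c\prod_{j=1}^n[z,\alpha_j]$ with a scalar $c$ and unit vectors $\alpha_j$. On the sphere we have $|p|\le2^n$, and each $\log|[z,\alpha_j]|$ has mean $-1/2$. Hence $|c|^{1/n}\le2\sqrt e<4$. The pencil $c^{1/n}\operatorname{diag}([z,\alpha_j])$ has determinant $p$ and norm less than $4$. ∎

## 5. A bordering method for the finite eigenvalues

Theorem 4.4 replaces a search among pencils by a search among polynomials in a Euclidean norm. Having at most $j$ finite eigenvalues is a linear condition on the determinant. This leads to the following method.

---

**Algorithm 1: Computing the finite eigenvalues of a regular pencil from noisy data.**

**Input:** An $n\times n$ pencil $P$ with $\|P\|\le1$, and an error bound $\varepsilon$.

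**Output:** The number of finite eigenvalues, and the finite eigenvalues of a nearby pencil.

1. Form the bordered pencil $Q$ in (4.8) and the threshold $t$ in (4.12).
2. Compute the eigenvalues $\alpha_i$ and the eigenvectors $x_i,y_i$ of $Q$, scaled as in (2.1).
3. Compute $\tau_i(q)=(e_N^Tx_i)(y_i^Te_N)$ and the vectors $\tau(1),\tau(\lambda),\dots,\tau(\lambda^n)$.
4. Compute $t_j=\min_{p\in\mathcal S_j}\|\tau(p)-\tau(q)\|$ for $j=-1,0,\dots,n$.
5. Let $\hat m$ be the smallest $j$ with $t_j\le t$, and let $\hat p\in\mathcal S_{\hat m}$ be the minimizer.
6. Return $\hat m$ and the roots of $\hat p$. If $\hat m=-1$, report that $P$ is nearly singular.

---

The residues in Line 3 are $\tau_i(g)=g(\alpha_i)/f_i(\alpha_i)$, where $f_i(z)=\det Q(z)/[z,\alpha_i]$. The spaces $\mathcal S_j$ are nested, so one QR factorization solves all the problems in Line 4. The total work is one eigendecomposition of order $n+1$, a further $O(n^3)$ arithmetic operations, and the computation of the roots of $\hat p$.

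For a regular pencil $P_0$ with $m$ finite eigenvalues, counted with multiplicity, put
$$\mu(P_0)=\min\{\|E\|:\ \det(P_0+E)\in\mathcal S_{m-1}\}>0 .$$
This is the distance to the pencils that are singular or have fewer finite eigenvalues.

**Theorem 5.1.** *Let $P_0$ be regular with $m$ finite eigenvalues. Let $\|P\|\le1$ and $\|P-P_0\|\le\varepsilon$, where $0<\varepsilon\le1$. Assume that $\delta=\delta(\varepsilon)\le1$ and*
$$\varepsilon+\delta<\mu(P_0).$$
*Then, with probability at least $0.9$, Algorithm 1 returns $\hat m=m$ and exactly $m$ numbers. These numbers are the finite eigenvalues, with multiplicities, of a regular pencil within distance $\delta$ of $P$.*

*Proof.* The form $p_0=\det P_0$ belongs to $\mathcal S_m$ and satisfies $s(P,p_0)\le\varepsilon$. Suppose that both statements of Theorem 4.4 hold. The first gives $t_m\le t$, so $\hat m\le m$. The second gives a pencil within $\delta$ of $P$ whose determinant is $\hat p$. This pencil is closer to $P_0$ than $\mu(P_0)$, so $\hat p\notin\mathcal S_{m-1}$. Thus $\hat p$ has degree exactly $m$, and $\hat m=m$. ∎

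In particular, $O(\log(2n/\mu))$ correct digits in the data suffice, whatever the number and the sizes of the Jordan blocks.

The backward error in Theorem 5.1 is of order $\sqrt\varepsilon$. For an isolated simple eigenvalue, the square root does not appear in the forward error.

**Theorem 5.2.** *In the setting of Theorem 5.1, let $D$ be an open disc of radius $\rho$ centered at a finite eigenvalue $\lambda_0$ of $P_0$. Let $2\delta<\omega\le1$. Assume that every pencil within distance $\omega$ of $P_0$ whose determinant lies in $\mathcal S_m$ is regular and has exactly one eigenvalue in $D$, counted with multiplicity. Then, on the same event of probability at least $0.9$, Algorithm 1 returns a number $\hat\lambda$ with*
$$|\hat\lambda-\lambda_0|\le\frac{4\rho\,\delta^2}{\omega^2}=\frac{4C_2^2N^{9/2}\rho}{\omega^2}\ \varepsilon\log^2\frac N\varepsilon .$$

*Proof.* The form $\hat p$ is the orthogonal projection of $q$ onto $\mathcal S_m$, so $\|\hat p-p_0\|_Q\le\|q-p_0\|_Q\le t$. Put
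$$Z=\frac{\omega^2}{4\delta^2}>1,\qquad p_\zeta=p_0+\zeta(\hat p-p_0)\in\mathcal S_m .$$
For $|\zeta|<Z$ we have $\|p_\zeta-q\|_Q\le2Zt$, and $2Z\le\delta^{-2}$. By Theorem 4.4,
$$d(P_0,p_\zeta)\le\varepsilon+\sqrt{2Z}\,\delta\le\frac\omega4+\frac\omega{\sqrt2}<\omega .$$
Hence $p_\zeta$ has exactly one root $\lambda(\zeta)$ in $D$, and this root is simple. It depends holomorphically on $\zeta$, and $\lambda(0)=\lambda_0$. The Schwarz lemma gives $|\lambda(1)-\lambda_0|\le\rho/Z$. ∎

**Remark 5.3.** For a singular square pencil of known normal rank, a generic rank-completing perturbation produces a regular pencil that contains the original regular part [7, Thm. 4.3]. Adding the same perturbation to the data does not increase the error. After scaling, Theorem 5.1 therefore applies to the completed pencil, with $\mu$ taken for that pencil. Its finite spectrum also contains the prescribed and the random eigenvalues of [7]. Removing those is a separate step, which we do not analyze here.

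## 6. Examples

**Example 6.1.** We return to Example 3.1, where $\mu\ge1/(16n)$. By Theorem 5.1, the algorithm finds $m=1$ with probability at least $0.9$ whenever $\varepsilon\le c\,n^{-7}$, for a small absolute constant $c$.

In Theorem 5.2 we may take $\omega=1/(64n)$ and $\rho=1$. Indeed, if a pencil within distance $\omega$ has at most one finite eigenvalue, then by (3.1) it has exactly one. This eigenvalue is $1/\operatorname{tr}M'$, which lies within $2/3$ of $2$. The eigenvalue $2$ is therefore recovered with error $O(n^{13/2}\varepsilon\log^2(n/\varepsilon))$. For large $k$, this covers the perturbed pencil of Example 3.1, all of whose eigenvalues have modulus less than $8/5$.

**Example 6.2.** The exponent $1/2$ in Theorem 4.5 cannot be improved. Let $A=J_k\oplus J_k$, and for small $\eta>0$ put
$$p(\lambda)=\lambda^{2k}-\eta^{k+1}\lambda^{k-1}.$$
Inserting $a_1$ and $a_2$ in the lower left corners of the two blocks changes the characteristic polynomial to $(\lambda^k-a_1)(\lambda^k-a_2)$. To attain the value $p(\lambda)$ at a given point, take
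$$a_1=\eta^{k+1}/\lambda,\ \ a_2=0\quad\text{if }|\lambda|\ge\eta,\qquad a_1=a_2=\lambda^k-\sqrt{p(\lambda)}\quad\text{if }|\lambda|<\eta .$$
No perturbation is needed at infinity. Thus $s(A-\lambda I,p)\le3\eta^k$.

On the other hand, every entry of $\operatorname{adj}(A-\lambda I)$ is divisible by $\lambda^k$. For fixed $k$, the coefficient of $\lambda^{k-1}$ in $\det(A-\lambda I+E(\lambda))$ is therefore $O(\|E\|^2)$. It follows that
$$d(A-\lambda I,p)\ge c_k\,\eta^{(k+1)/2}$$
with $c_k>0$. Scaling the pencil to norm one changes only the constants. Letting $\eta\to0$ shows that a bound $d\le C(n)\,s^{\vartheta}$ forces $\vartheta\le\frac12+\frac1n$ for every even $n$.

## 7. The standard eigenvalue problem

Let $A\in\mathbb C^{n\times n}$ satisfy $\|A\|\le1$, and put $P=\frac12(A-\lambda I)$. We now allow perturbations of $A$ only. A pencil within distance $x\le1/4$ of $P$ has the form
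$$\tfrac12\big(A+E_1-\lambda(I+E_2)\big),\qquad\|E_1\|,\|E_2\|\le2x.$$
Its eigenvalues are those of the matrix
$$A'=(I+E_2)^{-1}(A+E_1),\qquad\|A'-A\|\le8x. \tag{7.1}$$
The results of Section 4 therefore carry over.

**Corollary 7.1.** *Let $\|A\|\le1$, $\lambda_1,\dots,\lambda_n\in\mathbb C$, and $0<\varepsilon\le1$. Suppose that for each $\lambda\in\mathbb C$ there is a matrix $E_\lambda$ with $\|E_\lambda\|\le\varepsilon$ and*
$$\det(A+E_\lambda-\lambda I)=\prod_{j=1}^n(\lambda_j-\lambda).$$
*Then $\lambda_1,\dots,\lambda_n$ are the eigenvalues, with multiplicities, of a single matrix within distance $60\,\delta(\varepsilon)$ of $A$.*

*Proof.* Put $p=2^{-n}\prod_j(\lambda_j-\lambda)$. Then $s(P,p)\le\varepsilon$, so $d(P,p)\le5\delta(\varepsilon)$ by Theorem 4.5. If $\delta(\varepsilon)\le1/20$, apply (7.1). Otherwise, note that $\lambda_j$ is an eigenvalue of $A+E_{\lambda_j}$, so $|\lambda_j|\le2$. The matrix $\operatorname{diag}(\lambda_j)$ is then within $3\le60\,\delta(\varepsilon)$ of $A$. ∎

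**Corollary 7.2.** *Let $\|A\|\le1$, $0<\varepsilon\le1$, and $\delta(\varepsilon)\le1/4$. Let $\mathcal X$ be one of the following sets of complex $n\times n$ matrices:*

1. *the matrices whose spectrum contains a given list of at most $n$ numbers, with multiplicities, for instance the nilpotent matrices;*
2. *the matrices that have some eigenvalue of algebraic multiplicity at least $k$, for a given $k\le n$.*

*There is a randomized test that accepts with probability at least $0.9$ if $\operatorname{dist}(A,\mathcal X)\le\varepsilon$, and rejects with probability at least $0.9$ if $\operatorname{dist}(A,\mathcal X)>8\delta(\varepsilon)$. It uses one eigendecomposition of order $n+1$. The number of further arithmetic operations is $O(n^3)$ in case 1) and polynomial in $n$ in case 2).*

*Proof.* In case 1), let $\mathcal S$ be the space of forms divisible by the polynomial with the given roots. In case 2), let $\mathcal S$ be the union over $\lambda_0\in\mathbb C$ of the spaces of forms divisible by $(\lambda-\lambda_0)^k$. Form $Q$ from $P$, and accept if some $p\in\mathcal S$ satisfies $\|p-q\|_Q\le t$.

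If $A'\in\mathcal X$ is within $\varepsilon$ of $A$, apply the first statement of Theorem 4.4 to $p_0=\det\frac12(A'-\lambda I)$. It shows that the test accepts with probability at least $0.9$. For the other direction, apply the theorem with $p_0=\det P$. Whenever its second statement holds, acceptance and (7.1) imply $\operatorname{dist}(A,\mathcal X)\le8\delta(\varepsilon)$.

In case 1), the test is one linear least squares problem. In case 2), consider the vectors $\tau\big((\lambda-\lambda_0)^k\lambda^j\big)$ for $j=0,\dots,n-k$. Let $\Gamma_0>0$ be their Gram determinant, and let $\Gamma_1$ be the Gram determinant with $\tau(q)$ appended. The squared least squares residual is $\Gamma_1/\Gamma_0$. We must therefore decide whether $\Gamma_1\le t^2\Gamma_0$ for some $\lambda_0$.

This is one polynomial inequality of degree $O(n^2)$ in the two real variables $\operatorname{Re}\lambda_0$ and $\operatorname{Im}\lambda_0$. Its coefficients can be found by interpolation. For a fixed number of variables, solvability of such an inequality can be decided with a number of arithmetic operations and comparisons that is polynomial in the degree [14]. ∎

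## 8. Conclusions

We have shown that a pointwise condition decides which polynomials are determinants of nearby pencils, up to a square root and polynomial and logarithmic factors. One random bordering turns this condition into a Euclidean norm on polynomials. Questions about algebraic multiplicities at given points then become least squares problems. In particular, the finite eigenvalues of a regular pencil can be separated from the infinite ones when the noise is polynomially small in the size and in the distance $\mu$, regardless of the index.

Three questions remain open here: a rounding error analysis of Algorithm 1, an efficient construction of the nearby pencil itself, and the recovery of the individual Jordan block sizes at a comparable noise level.
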